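# Weighted Stable Sets in Graphs Without a Totally Odd Subdivision of a Planar Subcubic Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A totally odd subdivision of a graph $H$ arises by replacing every edge with a path of odd length. Let $H$ be a fixed planar graph of maximum degree at most three. We compute a maximum weight stable set in polynomial time in graphs that contain no totally odd subdivision of $H$. For every other $H$ the problem is NP-hard. The case $H=K_4$ extends the polynomial bound of Sewell and Trotter from unit weights to arbitrary rational weights. It also follows that, unless P = NP, the problem is polynomial on a class closed under odd minors exactly when the class excludes a planar graph. The algorithm uses the graph minor structure theorem, and the degree of the polynomial depends on $H$.

**Key words.** Stable set, weight, bipartite graph, totally odd subdivision, odd minor, surface

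**AMS subject classifications.** 05C85, 05C83, 90C27

## 1. Introduction.

Frahling and Faigle [8] solve the weighted stable set problem in a connected bipartite graph by passing through spanning trees until one has the same optimum as the whole graph. So the *critical* subgraphs of a bipartite graph, the minimal spanning subgraphs that preserve the optimum, are forests. It is natural to ask how far from bipartite a graph may be before the problem becomes hard.

For unit weights, Sewell and Trotter [22] took the next step. A connected critical graph is a vertex, an edge or an odd cycle, or else it contains a *totally odd subdivision* of $K_4$, that is, a subdivision in which every edge has become a path of odd length. This yields a polynomial algorithm for graphs without such a subgraph. The argument does not carry over to weights and, as far as we know, the weighted problem has remained open. We solve it and determine which graphs can replace $K_4$.

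**THEOREM 1.1.** *Let $H$ be a fixed graph, and consider the graphs that contain no totally odd subdivision of $H$ as a subgraph. If $H$ is planar and has maximum degree at most three, then a maximum weight stable set in these graphs can be computed in polynomial time for all rational weights. Otherwise the problem is NP-hard, even for unit weights.*

**COROLLARY 1.2.** *Let $\mathcal C$ be a class of graphs closed under odd minors. The weighted stable set problem is solvable in polynomial time on $\mathcal C$ if some planar graph is missing from $\mathcal C$. Otherwise it is NP-hard.*

The dichotomy in Corollary 1.2 has been conjectured; see Fiorini, Kober and McFarland [7], who study embedded graphs with few odd faces as a step towards it. Earlier polynomial cases include the graphs whose subgraphs are all $t$-perfect [11], graphs with a bounded number of disjoint odd cycles (Fiorini, Joret, Weltge and Yuditsky [6]), and graphs of bounded odd-cycle-packing treewidth [3]. The stable set theorem of [6] is the case of Theorem 1.1 in which $H$ is a disjoint union of triangles.

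Our algorithm does not exchange trees. It reduces the problem either to a bipartite graph or to a problem on a surface, and several of its ideas are borrowed. Conforti, Fiorini, Huynh, Joret and Weltge [4] replace stable sets by integer vectors and read these as curves in the dual graph with prescribed homology (see also [15]). Dynamic programming over such curves in the presence of vortices appears in [6]. Our rounding step is a form of the persistence theorem of Nemhauser and Trotter [16]. Here the curves are followed whatever the parity of the two-sided cycles, and the vortices may carry arbitrary cost tables. We can therefore move every local parity defect into a vortex.

We collect definitions and known results in §2. The surface problem is solved in §3, and the algorithm is presented in §4.

## 2. Stable sets, parity and graph minors.

### 2.1. Definitions.

The input is a graph $G=(V,E)$ with $n$ vertices and weights $c:V\to\mathbb Q$. We speak of *vertices* in $G$ and of *nodes* in auxiliary graphs, which may have parallel edges. A set of vertices is *light* if it has at most $n/2$ elements and *heavy* otherwise. A graph $G-S$ has at most one heavy component, and this component can only shrink when $S$ grows.

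An *$H$-model* consists of disjoint trees in $G$, one for each vertex of $H$, and a connecting edge for each edge of $H$. It is an *odd minor* if some 2-colouring is proper on the trees and makes all connecting edges monochromatic.

Surfaces are compact, connected and without boundary. *Genus* means Euler genus. A drawing is *2-cell* if all faces are open discs. A connected graph drawn in a surface has an *induced* 2-cell drawing, obtained by replacing each face with one disc per boundary walk. A face with $j$ boundary walks lowers the genus by at least $2(j-1)$ in this process.

If the edges carry signs $\pm1$, the sign of a walk is the product of the signs of its edges. A face is *odd* if its boundary walk has sign $-1$, and *even* otherwise.

**LEMMA 2.1.** *(a) For every $H$ of maximum degree at most three there is an $\ell$ such that every graph with an odd $K_\ell$ minor contains a totally odd subdivision of $H$.*

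*(b) For every planar $H'$ there is a planar $H$ of maximum degree at most three such that every totally odd subdivision of $H$ has an odd $H'$ minor.*

*Proof.* (a) Replace each edge $uv$ of $H$ by a new triangle $pqr$ and the edges $up$, $qv$. The resulting graph has maximum degree at most three. Let $\ell$ be its number of vertices. An odd $K_\ell$ minor contains a subdivision of this graph. The cycle representing a triangle has exactly three monochromatic edges, so its length is odd. Its two $p$–$q$ paths thus differ in parity, and one of them completes an odd path from $u$ to $v$.

(b) Replace each vertex of degree $j\ge1$ by a path with $2j-1$ vertices. Attach its edges, in planar order, to the first, third, … vertex of the path. In a totally odd subdivision, colour these paths properly so that all attachment vertices get the same colour. Each edge of $H'$ is now an odd path between equally coloured vertices. Add all but its last edge to the tree at its first end. The last edge is then monochromatic. ∎

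The stable set problem is NP-hard on planar graphs of maximum degree three [9]. These graphs contain no subdivision of $H$ if $H$ is nonplanar or has a vertex of degree at least four. This gives both hardness statements. By Lemma 2.1(b), it remains to construct the algorithm of Theorem 1.1.

### 2.2. Results from graph minor theory.

**THEOREM 2.2** (Geelen, Gerards, Reed, Seymour and Vetta [10]). *For every $\ell$ there is a $\tau\ge 8\ell+3$ with the following property. Let $G$ have a $K_\tau$-model but no odd $K_\ell$ minor. Then there is a set $S$ of fewer than $8\ell$ vertices such that the block of $G-S$ meeting all trees of the model that avoid $S$ is bipartite.*

An *$h$-near-embedding* of $G$ consists of a set $A$ of at most $h$ vertices and a covering of $G-A$ by subgraphs, called *pieces*, with the following properties.

- Each piece has a set of *boundary vertices* and a closed disc in a common surface of genus at most $h$. The boundary vertices are distinct points of the surface, and those of a piece lie on the boundary of its disc.
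- Two pieces, or two discs, meet only in common boundary vertices.
- Apart from at most $h$ *vortices*, every piece has at most three boundary vertices.
- A vortex with boundary vertices $v_1,\dots,v_m$ in cyclic order has a path decomposition with bags $X_1,\dots,X_m$ such that $v_i\in X_i$ and $|X_i\cap X_{i+1}|\le h$.

**THEOREM 2.3** (Robertson and Seymour [20]; for algorithms see [12, 13]). *For every $\tau$ there are $h\geq1$, $\theta_0$ and a polynomial algorithm with the following property. If $G-S$ has a heavy component whenever $|S|<\theta_0$, the algorithm returns one of the following:*

*(a) a $K_\tau$-model such that, whenever $|S|<\tau$, every tree avoiding $S$ lies in the heavy component of $G-S$;*

*(b) an $h$-near-embedding in which all pieces other than vortices, and all bags of vortices, are light.*

This is the local structure theorem applied to the tangle that points to the heavy components. Outcome (a) says that the tangle controls the model, and (b) expresses that the near-embedding is central for it.

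We also need the metric of [17, 18]. Let $\Gamma$ be a 2-cell drawing. A *separation* is a pair of edge-disjoint subgraphs with union $\Gamma$. Its *order* is the number of common nodes. A *tangle* of order $\theta$ declares one side of each separation of order less than $\theta$ to be *small*, so that no small side contains all nodes and no three small sides cover $\Gamma$. The tangle is *respectful* if every simple closed curve that meets $\Gamma$ only in nodes, and in fewer than $\theta$ of them, bounds a closed disc whose part of $\Gamma$ is small. This disc is the *inside* of the curve.

The *radial graph* $\hat\Gamma$ has the nodes and faces of $\Gamma$ as its nodes, and one edge for each corner of a face. Each of its faces contains one edge of $\Gamma$. A cycle $Z$ of $\hat\Gamma$ of length less than $2\theta$ has an inside $\operatorname{ins}(Z)$. The inside of a closed walk is the walk together with the insides of its cycles.

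Nodes, edges and faces of $\Gamma$ are called *atoms*. For distinct atoms $x,y$, let $d(x,y)$ be half the minimum length of a closed walk in $\hat\Gamma$, shorter than $2\theta$, whose inside contains both. Put $d(x,y)=\theta$ if there is no such walk. Then $d$ is a metric. A node and an incident face have distance $1$. An edge is within distance $2$ of its ends and its faces.

**THEOREM 2.4** (Robertson and Seymour [17, 18, 19]; see also [14]). *Let $\Gamma$ be a 2-connected loopless 2-cell drawing with a respectful tangle of order $\theta$.*

*(a) For every $\mu$ there is a $\mu'\ge\mu$, depending only on $\mu$, such that the following holds if $\theta>\mu'$. For every atom $x$, some cycle of $\Gamma$ bounds an open disc (a* zone*) that contains all atoms within distance $\mu$ of $x$. Its closure contains only atoms within distance $\mu'$ of $x$. After* clearing *the zone, that is, deleting everything in it, there is a respectful tangle of order at least $\theta-\mu'$. The distance of two new atoms is at most that of any two old atoms contained in them, and it is smaller by at most $\mu'$.*

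*(b) For every surface and every $m$ there is a $\theta_L$ such that the following holds if $\theta\ge\theta_L$. Let $f_1,\dots,f_m$ be faces at pairwise distance at least $\theta_L$, with distinct nodes $p_i,q_i$ on $f_i$. Choose closed discs $\Delta_i\subseteq f_i\cup\{p_i,q_i\}$ with $p_i,q_i$ on their boundaries. Suppose that the classes of a partition of these $2m$ nodes can be joined by disjoint trees in the surface that meet the discs only in these nodes. Then they can be joined by disjoint connected subgraphs of $\Gamma$.*

Part (b) is a special case of [18, (3.2)]. That theorem asks that no pair $\{p_i,q_i\}$ lie in a small side of order at most one, which follows here from 2-connectivity.

## 3. The ring problem.

An instance of the *ring problem* is a connected graph $J$ with a 2-cell drawing of genus at most $g$ and the following data.

- Each edge $e$ has a sign $\varepsilon_e$ and a rational *coupling* $a_e\ge0$. Each node $v$ has a rational *field* $b_v$.
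- At least one and at most $k$ faces are bounded by pairwise disjoint cycles called *rings*. All other faces are *ordinary*. Ring edges have coupling $0$, and every face without a ring edge is even.
- Each ring node $t$ has a set $Q_t$ of at most $q$ *states* and a map $\sigma_t:Q_t\to\{\pm1\}$. Each ring edge $tt'$ has a table $\varphi_{tt'}:Q_t\times Q_{t'}\to\mathbb Q\cup\{\infty\}$.

Orient the edges arbitrarily, and put $(Ds)_e=(s_u-\varepsilon_es_v)/2$ for $e=(u,v)$. We seek states $q_t$ and *spins* $s_v\in\{\pm1\}$, with $s_t=\sigma_t(q_t)$ on the rings, that minimize

$$\sum_e a_e|(Ds)_e|+\sum_v b_vs_v+\sum_{tt'}\varphi_{tt'}(q_t,q_{t'}).\tag{3.1}$$

We show that this takes polynomial time for fixed $g,k,q$. The signs of the ring edges do not affect (3.1), and each ring edge borders exactly one ordinary face. So we may choose these signs to make *all* ordinary faces even.

### 3.1. From spins to heights.

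By linear programming we find a saddle point $(z,\gamma)$ of $b^Tz-\gamma^TDz$. Here the minimizing vector $z$ has entries in $[-1,1]$ and vanishes on the rings, and the maximizing vector satisfies $|\gamma_e|\le a_e$. With $b'=b-D^T\gamma$ we have

$$a_e|(Dz)_e|+\gamma_e(Dz)_e=0\ \text{ for all }e,\qquad b'_vz_v=-|b'_v|\ \text{ for all }v\text{ off the rings}.\tag{3.2}$$

Define

$$\mathcal E(r)=\sum_e\big(a_e|(Dr)_e|+\gamma_e(Dr)_e\big).$$

Every term is nonnegative, and the first two sums in (3.1) equal $\mathcal E(s)+b'^Ts$. We move the terms $b'_ts_t$ of the ring nodes into the tables.

A *height vector* is a vector $r$ of odd integers indexed by the nodes. The *relaxed problem* minimizes $\mathcal E(r)+\sum\varphi_{tt'}$ over all states and all height vectors with $r_t=\sigma_t(q_t)$ on the rings.

**LEMMA 3.1.** *The relaxed problem has an optimal solution with entries $\pm1$. Every optimal solution of it can be rounded to an optimal solution of the ring problem.*

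*Proof.* Given $r$, let $s$ be the vector of signs of $r+Lz$, where $L$ is large. Then $s=r$ on the rings.

Suppose $(Ds)_e=\xi\ne0$. Then $\xi\,(D(r+Lz))_e>0$. If $\xi(Dz)_e>0$, then (3.2) gives $a_e+\xi\gamma_e=0$. Otherwise $\xi(Dr)_e\ge1$. In both cases $e$ contributes no more to $\mathcal E(s)$ than to $\mathcal E(r)$. Hence $\mathcal E(s)\le\mathcal E(r)$.

By (3.2), the sum of $b'_vs_v$ over the nodes off the rings equals $-\sum|b'_v|$. This is its least possible value over all spin vectors. ∎

Let $v_0,e_1,v_1,\dots,e_j,v_j=v_0$ bound an ordinary face, and put $\pi_i=\varepsilon_{e_1}\cdots\varepsilon_{e_i}$. As $\pi_0=\pi_j=1$, the numbers $(\pi_{i-1}r_{v_{i-1}}-\pi_ir_{v_i})/2$ sum to zero. Each has the form $\eta_i(Dr)_{e_i}$, where the coefficient $\eta_i=\pm1$ depends only on this side of $e_i$. So $y=Dr$ satisfies the *face equation*

$$\sum_i\eta_iy_{e_i}=0.\tag{3.3}$$

Choose one node on each ring as its *anchor*. We try all states of the anchors, so we may regard them as fixed.

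**LEMMA 3.2.** *One can compute a system $\Lambda y=\beta$ of at most $g+k$ equations, where $\Lambda$ has entries in $\{0,\pm1,\pm2\}$, with the following property. Let $s$ be spins on the rings that agree with the anchors, and let $y$ be an integer vector on the edges. Then $y=Dr$ for a height vector $r$ extending $s$ if and only if $y$ satisfies all face equations, $y=Ds$ on the ring edges, and $\Lambda y=\beta$.*

*Proof.* Take a spanning tree of $J$ that contains all but one edge of each ring. Take a spanning tree of the dual graph, the *cotree*, among the remaining edges. By Euler's formula at most $g$ edges are left over.

Given $y$, define a height vector $r$ by starting with the spin of the first anchor and requiring $Dr=y$ on the tree. The system $\Lambda y=\beta$ states that $r$ has the prescribed value at every anchor and that $(Dr)_e=y_e$ on the leftover edges. The conditions of the lemma are clearly necessary.

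If they hold, then $r=s$ on the rings. So $y-Dr$ is supported on cotree edges that join ordinary faces, and it satisfies the face equations. If its support were not empty, it would be a forest in the dual graph, and (3.3) would fail at a leaf. ∎

### 3.2. Walls.

A *wall* is a walk in the dual graph in which each crossing of an edge carries a value $\xi=\pm1$. Whenever the walk passes through an ordinary face, we require $\eta\xi+\eta'\xi'=0$ for the two sides that it uses. A *closed* wall visits only ordinary faces. An *open* wall starts and ends by crossing two distinct ring edges, and visits only ordinary faces in between.

The *vector* of a wall adds up its values on each edge. It satisfies all face equations, and its image under $\Lambda$ is the *label* of the wall. The *cost* of a wall is the sum of $a_e+\xi\gamma_e$ over its crossings.

A *wall system* consists of states on the rings and a family of walls. Each ring edge with $(Ds)_e\ne0$ must be crossed exactly once, with value $(Ds)_e$, and the other ring edges must not be crossed. The labels must sum to $\beta$. The cost of the system is the total cost of its walls and tables.

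By Lemma 3.2, the vectors of the walls sum to $Dr$ for a feasible height vector $r$. Each term of $\mathcal E$ is subadditive in $(Dr)_e$. So every wall system gives a solution of the relaxed problem of no greater cost.

Conversely, let $s$ be a feasible spin vector and $y=Ds$. Around an ordinary face the numbers $\pi_is_{v_i}$ take only the values $\pm1$. Hence the nonzero terms of (3.3) alternate in sign. Pair consecutive ones and join each pair by a curve inside the face. This gives a wall system of cost exactly $\mathcal E(s)+\sum\varphi_{tt'}$. Its walls are drawn as disjoint curves and cross each edge at most once. We call such a system *simple*.

It therefore suffices to search a family of wall systems that includes all simple ones.

### 3.3. The dynamic program.

For a set $I$ of ring edges, let $\operatorname{bd}I$ be the set of ring nodes incident with exactly one edge of $I$.

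**LEMMA 3.3.** *There is a constant $w=w(g,k)$ with the following property. For every simple wall system, the set of ring edges can be split recursively into two parts, so that every part $I$ has $|\operatorname{bd}I|\le w$. Each final part is either an uncrossed edge or the two end edges of an open wall.*

*Proof.* Form a graph on the midpoints of the ring edges. Its edges are the ring segments between consecutive midpoints and the open walls. This graph is drawn in the surface, with all nodes on the ring faces.

Put a new node into each ring face and join it to all midpoints on that ring. Every component now has diameter at most $3k$. By Eppstein's theorem [5], the treewidth is bounded in terms of $g$ and $k$.

Delete the new nodes and contract the open walls. The result has bounded treewidth and maximum degree at most four, and hence bounded carving width [21]. This means that its node set can be split recursively down to single nodes, with boundedly many edges leaving each part. The edges leaving a part $I$ correspond to the nodes of $\operatorname{bd}I$. ∎

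**THEOREM 3.4.** *For fixed $g,k,q$ the ring problem is solvable in polynomial time.*

*Proof.* Let $m$ be the number of edges of $J$. We only keep labels with entries in $[-2m,2m]$. There are polynomially many of them, and they include all partial sums that occur in a simple system.

Consider the layered graph whose nodes record the number of crossings so far (at most $m$), the last crossing and the label. Shortest paths in this graph give a cheapest open wall for each choice of end crossings and label. They also give a cheapest closed wall for each length and label. A knapsack recursion then gives, for each total label, a cheapest family of closed walls with at most $m$ crossings in all.

There are polynomially many sets $I$ with $|\operatorname{bd}I|\le w$. We compute an entry for each such $I$, each choice of states on $\operatorname{bd}I$ and each label, always respecting the states of the anchors. The entry is the least cost, found as follows, of states and open walls that meet the crossing condition on $I$ and cross no other ring edge.

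- A single edge with $(Ds)_e=0$ has label $0$ and the cost given by its table.
- Two edges with nonzero values may be joined by a cheapest open wall with these end values. Its cost is added to their tables.
- Entries for disjoint sets may be added if their states agree at common nodes. The labels are added as well.

Finally we combine an entry for the set of all ring edges with closed walls that complete its label to $\beta$. The result is a wall system. By Lemma 3.3 it costs no more than any simple system. Lemma 3.1 completes the proof. ∎

## 4. The algorithm.

Every planar graph of maximum degree at most three is a subgraph of a planar cubic graph. So we assume that $H$ is planar and cubic, and that $G$ contains no totally odd subdivision of $H$. Take $\ell$ from Lemma 2.1(a), then $\tau$ from Theorem 2.2, and then $h,\theta_0$ from Theorem 2.3.

Further constants are chosen in the order $\lambda$, $\theta_1$, $\theta$. Each is sufficiently large in terms of the earlier ones, and all depend only on $H$. The algorithm has the following steps.

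1. If some set $S$ with $|S|<\theta$ leaves only light components, try all stable subsets of $S$ and solve the components recursively. STOP.
2. Apply Theorem 2.3. If it returns a $K_\tau$-model, reduce to the bipartite problem. STOP.
3. Turn the near-embedding into a 2-connected drawing with a respectful tangle.
4. Enclose all parity defects of this drawing in boundedly many discs.
5. Replace the discs by rings and apply Theorem 3.4.

Every recursive call is made on an induced subgraph with a light vertex set.

### 4.1. The bipartite case.

Suppose that step 2 returns a model. Trying all small sets, we find $S$ and a bipartite block $U$ of $G-S$ as in Theorem 2.2.

A component $C$ of $G-S-U$ has at most one neighbour $v$ in $U$. Some tree of the model avoids $S$ and $v$. This tree meets $U$, and it lies in the heavy component left by deleting $S$ and $v$. That component is therefore not $C$, so $C$ is light.

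Fix a stable subset of $S$ and delete its neighbours. Solve each $C$ recursively, once with and once without the neighbours of $v$. Subtract the difference from the weight of $v$. What remains is a weighted stable set problem in a subgraph of $U$, which is a minimum cut problem [8, §2.2].

### 4.2. Frames.

A *frame* consists of a set $A\subseteq V$, a drawn graph $\Gamma$, and a subgraph $G_x$ of $G-A$ for each node $x$. Let $\partial x$ be the set of vertices of $G_x$ that also lie in some other $G_y$. For a set $X$ of nodes, let $\partial X$ be the union of the sets $\partial x$ with $x\in X$. With $h'=h(2h+1)+3$ we require the following.

- **(F1)** The graphs $G_x$ cover $G-A$. For each vertex $v$ of $G-A$, the nodes $x$ with $v\in G_x$ induce a connected subgraph.
- **(F2)** Every $G_x$ is light, and $|\partial x|\le h'$.
- **(F3)** Every node is *special*, a *point* or a *cell*. A point $u$ is a vertex of $G_u$ with $\partial u\subseteq\{u\}$, and no two points are adjacent. The neighbours of a cell $x$ are at most three points, and they form $\partial x$.
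- **(F4)** If a cell $x$ has two neighbours, then $G_x$ contains a path between them. If it has three, then no edge of $G_x$ joins two of them, $G_x-\partial x$ is nonempty, and each of its components is adjacent to all three.

The near-embedding gives a frame as follows. Consider a piece with three boundary vertices that is not a vortex. Move the edges between them, and the components of its interior not adjacent to all three, into three new pieces with two boundary vertices. These fit into the same disc. Discard the old piece if its interior is now empty. Then split each such piece with two boundary vertices, and no path between them, into two pieces with one.

Take a node for each boundary vertex. Take a further node for each piece that is not a vortex, and join it to its boundary vertices. Join the boundary vertices $v_1,\dots,v_m$ of each vortex by a path along its disc, and give the node $v_i$ the subgraph on the bag $X_i$. If a node receives several bags, their union is still light, because it avoids the heavy component left by deleting $A$ and $\partial v_i$.

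The nodes on vortices and the pieces adjacent to them are special. The other boundary vertices are points, and the other pieces are cells.

Let $X$ be a set of nodes with $|A\cup\partial X|<\theta$. The heavy component of $G-A-\partial X$ is contained in no $G_x$. So it avoids $G_x$ for all $x\in X$. By (F1), the nodes $y$ for which $G_y$ meets it lie in one component of $\Gamma-X$. We call this the *heavy component* of $\Gamma-X$. It can only shrink when $X$ grows, and the graphs $G_y$ of all nodes outside it have a light union.

We use two operations.

- *Deleting $X$.* Add the points in $\partial X$ to $X$, and move $\partial X$ into $A$. Keep only the heavy component of $\Gamma-X$, with its induced drawing. What remains of the discarded graphs $G_y$ is disjoint from the kept ones. Add it to $G_x$ for one kept node $x$ that is not a cell.
- *Absorbing at $x$.* If $x$ is a cut node, remove all components of $\Gamma-x$ other than the heavy one and add their graphs to $G_x$.

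Both operations preserve (F1)–(F4). An enlarged $G_x$ is light because it still avoids a heavy component. A cell that keeps three neighbours is unchanged, and a cell that keeps two still joins them by a path.

In step 3 we first delete $X=\emptyset$ and absorb until $\Gamma$ is 2-connected. Then we search for a set $X$ with $|X|<\theta_1$ such that the induced drawing of the heavy component of $\Gamma-X$ has smaller genus than $\Gamma$. If there is one, we delete it, absorb again and repeat.

There are at most $h$ such rounds, so $|A|$ is bounded in terms of $h$ and $\theta_1$. Choose $\theta\ge\theta_0$ so large that all heavy components used here exist, including those of $\Gamma-X$ for $|X|\le3\theta_1$.

**LEMMA 4.1.** *In the final frame, declare the side of a separation of order less than $\theta_1$ to be small if it avoids the heavy component. This defines a respectful tangle. Moreover, there are at most $2h$* special faces *such that every special node lies on one of them or is adjacent to a node on one.*

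*Proof.* Any three small sides avoid the heavy component left by the union of their separators. So we have a tangle.

Let a simple closed curve meet $\Gamma$ in a set $X$ of fewer than $\theta_1$ nodes. Suppose it does not bound a disc avoiding the heavy component of $\Gamma-X$. Cutting along the curve and capping the holes then draws this component in a surface of smaller genus. This is excluded at the end of step 3.

Finally, $\Gamma$ is a connected subgraph of the initial drawing. In the initial surface, the interiors of the vortex discs lie in at most $h$ faces of $\Gamma$. These faces have at most $h+h/2$ boundary walks in total, which bound the special faces. ∎

### 4.3. Parity defects.

We put signs on the edges at a cell $x$. If $x$ has three neighbours, fix a *tripod* in $G_x$: three paths from a centre in $G_x-\partial x$ to the neighbours, disjoint except for the centre. If $x$ has two neighbours, fix a path between them and call one of its vertices the centre. Let $\varepsilon_{xu}=1$ if the leg from the centre to $u$ has even length, and $\varepsilon_{xu}=-1$ otherwise.

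Consider a path in $G_x$ that meets $\partial x$ exactly in its two ends $u,v$. It is *standard* if $(-1)^{\text{length}}=\varepsilon_{xu}\varepsilon_{xv}$. The cell is *balanced* if all such paths are standard. A *defect* is an unbalanced cell, or an odd face without special nodes. An edge of $\Gamma$ is *bad* if it is incident with a special node or a defect.

**CLAIM 1.** *An unbalanced cell $x$ has a neighbour $u$ that is joined to each other neighbour by a nonstandard path.*

This is clear for two neighbours. For three, (F4) lets us extend a nonstandard path to a second tripod, with leg signs $\varepsilon'$. The three products $\varepsilon_{xu}\varepsilon'_{xu}$ are not all equal. Choose $u$ so that its product differs from the other two.

The next lemma, apart from the use of Lemma 2.1(a) above, is the only place where the hypothesis on $G$ enters. Put $m=|E(H)|$ and $k=2h+m$.

**LEMMA 4.2.** *There are at most $k$ edges of $\Gamma$, called* centres*, such that every bad edge is within distance $\lambda$ of a centre.*

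*Proof.* Start with one edge on each special face, or with an arbitrary edge if there is no special face. Every edge at a special node is within distance $7$ of an initial centre. As long as some bad edge has distance more than $\lambda$ from all centres, make it a centre.

Suppose that $m$ edges $e_1,\dots,e_m$ are added. Each is incident with a defect. We construct a totally odd subdivision of $H$.

*Clearing zones.* Let $\mu_1$ be the value $\mu'$ of Theorem 2.4(a) for $\mu=10$, and let $\mu_2$ be the value for $\mu=\mu_1$. Let $\theta_L$ be valid for all surfaces of genus at most $h$. We take $\lambda>(k+2)\mu_2+\theta_L$.

For each initial centre in turn, clear a zone with $\mu=10$ around the atom that contains it. This removes all special nodes. Then, for each $e_i$ in turn, take an inner zone with $\mu=10$ and an outer zone with $\mu=\mu_1$, and clear the outer one. The outer zone contains the closure of the inner zone, and the inner zone contains the defect at $e_i$.

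Deleting the inside of a cycle preserves 2-connectivity. The at most $k$ clearings lower distances by at most $k\mu_2$. So the closed outer zones are disjoint from each other and from the zones cleared before them. In particular, they contain no special nodes of $\Gamma$. In the last drawing they are faces at pairwise distance at least $\theta_L$.

*Two parities in each zone.* Let $\Gamma_i$ be the part of $\Gamma$ in the closed inner zone. It is 2-connected. By Menger's theorem, two disjoint paths cross the annulus between the two boundary cycles. Let them lead from $p_i,q_i$ on the outer cycle to $p'_i,q'_i$ on the inner one, meeting the cycles only in their ends.

If the defect is an odd face, then $\Gamma_i$ contains a cycle of sign $-1$. Linking $p'_i$ and $q'_i$ disjointly to this cycle gives $p'_i$–$q'_i$ paths of both signs. If the defect is a cell $x$, then $\Gamma_i$ contains a $p'_i$–$q'_i$ path through the edge $xu$ of Claim 1. In $G$, its passage through $x$ can be realized with either parity.

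*Linking the zones.* Number the edges of $H$ from $1$ to $m$. Assign $p_i$ to one end of the $i$-th edge and $q_i$ to the other. Each vertex of $H$ receives three nodes.

Placing a small disc on each edge of a plane drawing of $H$ shows that this partition satisfies the hypothesis of Theorem 2.4(b). So the triples are joined by disjoint connected subgraphs of the cleared drawing. Together with one $p_i$–$q_i$ path through each zone, they contain a subdivision of $H$ in $\Gamma$ that avoids the special nodes.

Replace each cell of this subdivision by the appropriate legs of its fixed tripod or path. This gives a subdivision of $H$ in $G$. By the previous step, the parity of the $i$-th path can be changed inside the $i$-th zone without affecting the others. So all paths can be made odd, a contradiction. ∎

### 4.4. Enclosing the defects in discs.

Lemma 4.1 has the following consequence.

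**CLAIM 2.** *If some cycles of $\hat\Gamma$ have fewer than $\theta_1$ nodes in total, then some node of $\Gamma$ lies outside all their insides. In particular, for two such cycles, $Z'\subseteq\operatorname{ins}(Z)$ implies $\operatorname{ins}(Z')\subseteq\operatorname{ins}(Z)$.*

A *ball* of radius $\rho$ is the subgraph of $\hat\Gamma$ induced by the nodes within graph distance $\rho$ of a root. We fix a breadth-first tree in each ball. Its *fundamental cycles* have length at most $2\rho+1$. We will have $\rho\le 2\lambda\cdot3^k$, and we take $\theta_1>(2\lambda+2)(4\lambda\cdot3^k+1)$.

**LEMMA 4.3.** *There are between one and $k$ disjoint balls of radius $\rho\le2\lambda\cdot3^k$, each containing a cycle, such that every bad edge lies inside a fundamental cycle of one of them. No ball meets the inside of a fundamental cycle of another.*

*Proof.* Let $e_0$ be a centre. It lies inside the 4-cycle of $\hat\Gamma$ that surrounds it. Among the cycles of length at most $2\lambda$ with $e_0$ inside, choose $Z_0$ with maximal inside. Choose a root on $Z_0$.

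Let $e\neq e_0$ be an edge with $d(e_0,e)\le\lambda$. Some closed walk $W$ of length at most $2\lambda$ contains a cycle $Z$ with $e_0$ inside and a cycle $Z'$ with $e$ inside. There are three cases.

- If $W$ meets $Z_0$, then $Z'$ lies within graph distance $2\lambda$ of the root.
- If $W$ lies in $\operatorname{ins}(Z_0)$, then so does $e$, by Claim 2.
- If $W$ avoids $\operatorname{ins}(Z_0)$, then $\operatorname{ins}(Z)$ properly contains $\operatorname{ins}(Z_0)$. This contradicts the choice of $Z_0$.

So every bad edge lies inside a cycle of length at most $2\lambda$ in one of at most $k$ balls of radius $2\lambda$. While two balls meet, drop one and triple the common radius. This preserves the property just stated.

A cycle $Z$ of length at most $2\lambda$ in a ball is the sum modulo 2 of at most $2\lambda$ fundamental cycles $Z_1,\dots,Z_j$. Consider the faces of $\hat\Gamma$ that lie in an odd number of the discs $\operatorname{ins}(Z),\operatorname{ins}(Z_1),\dots,\operatorname{ins}(Z_j)$. Their union has no boundary, and by Claim 2 it is not the whole surface. Hence it is empty, and $\operatorname{ins}(Z)$ is covered by the discs $\operatorname{ins}(Z_i)$.

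Finally, suppose a ball meets the inside of a fundamental cycle of another ball. Then it lies in that inside, and by Claim 2 so do the insides of its own fundamental cycles. We drop such balls one at a time. ∎

Consider one of these balls, with tree $T$. Let $N$ be a thin closed disc around $T$. For a non-tree edge $\alpha$ of the ball, with fundamental cycle $Z_\alpha$, the part of $\operatorname{ins}(Z_\alpha)$ outside $N$ is a disc. It is bounded by $\alpha$ and by an arc of the boundary of $N$. We call it a *pocket*.

If $\alpha'$ lies in the pocket of $\alpha$, then $Z_{\alpha'}\subseteq\operatorname{ins}(Z_\alpha)$, because $T$ meets this disc in a subtree. By Claim 2, any two pockets are therefore nested or disjoint. So $N$ and its maximal pockets form a closed disc $N^+$. The discs $N^+$ of different balls are disjoint.

A node of $\Gamma$ is *inner* if it lies in some $N^+$. An edge of $\Gamma$ is *inner* if it lies inside a fundamental cycle. All other nodes and edges are *outer*. By Lemma 4.3:

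> Every outer edge joins a point to a balanced cell, and every face with only outer edges is even. (4.1)

Mark the boundary of $N$ wherever it crosses an edge of $\Gamma$ or a non-tree edge of the ball. Add one mark in each corner of $T$. Each mark $t$ is next to a node of $T$. Let $R(t)$ be the set of nodes of $\Gamma$ on the tree path from the root to that node. Then $|R(t)|\le\rho+1$. Since the boundary of $N$ runs around the tree, the marks $t$ with $x\in R(t)$ form a cyclic interval for each $x$.

The marks on the boundary of $N^+$ will be the nodes of a ring. Two consecutive ring nodes are either consecutive marks or the two ends $t,t'$ of a maximal pocket. In the second case, let $\alpha$ be the edge bounding the pocket. We call a node of $\Gamma$ in $\operatorname{ins}(Z_\alpha)$ *hidden* in this pocket if it is not in $R(t)\cup R(t')$.

**CLAIM 3.** *An inner node is hidden if and only if it lies in no set $R(t'')$ with $t''$ a ring node. The neighbours of a node hidden in a pocket with ends $t,t'$ are hidden in the same pocket or lie in $R(t)\cup R(t')$.*

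Indeed, the nodes of $\Gamma$ on $Z_\alpha$ lie in $R(t)\cup R(t')$. So hidden nodes are strictly inside $Z_\alpha$, which gives the second statement. If a hidden node lies on $T$, its interval of marks meets the arc of the pocket and avoids both ends. Hence it contains no ring node. An inner node that is not hidden lies on $T$ and has a mark next to it. Either this mark is a ring node, or it lies on the arc of a maximal pocket, and then the node is in $R(t)\cup R(t')$.

### 4.5. Building the ring problem.

Fix a stable subset of $A$, and give its neighbours weight $-1$ so that they are never chosen. We must find a maximum weight stable set in $G-A$.

A *state* of a node $x$ that is not hidden is a subset of $\partial x$ that is stable in $G_x$. Charge each vertex that occurs in such a set $\partial x$ to one of these nodes. The *profit* of a state is the sum of two terms: the weight of its vertices charged to $x$, and the largest weight of a stable set in $G_x-\partial x$ with no neighbour in the state. By (F2), profits can be computed recursively.

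For a maximal pocket with ends $t,t'$, put $R=R(t)\cup R(t')$. Let $W$ be the set of vertices that occur only in graphs $G_x$ of nodes hidden in it. By (F1) and Claim 3, all other vertices of these graphs lie in $\partial R$. The hidden nodes are outside the heavy component of $\Gamma-R$, so $W$ is light.

States of the nodes in $R$ are *admissible* if they are the restrictions of one stable set $M\subseteq\partial R$. The *profit of the pocket* is then the largest weight of a stable set in $G[W]$ with no neighbour in $M$. This too is computed recursively.

**CLAIM 4.** *The optimum in $G-A$ equals the largest total profit of a choice of states that is admissible for every maximal pocket and, for every outer edge $xu$, agrees on the vertex $u$.*

A stable set clearly gives such states. Conversely, take such states and a vertex $v$. By (F1), any two nodes that contain $v$ are joined by a path of such nodes. Consecutive non-hidden nodes on this path are joined by an outer edge, or they belong to the set $R$ of one pocket. So all states agree on $v$. Every edge of $G-A$ lies in some $G_x$, and is therefore checked in a node or in a pocket. Every weight is counted once. This proves the claim.

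For a point $u$, write $s_u=1$ if $u$ is chosen and $s_u=-1$ otherwise.

**LEMMA 4.4.** *Let $x$ be a balanced cell, and give an unstable subset of $\partial x$ a sufficiently negative profit. Then the negative of the profit equals the minimum, over an auxiliary spin $s_x$, of an affine function of the spins plus a nonnegative combination of the terms*

$$|s_x-\varepsilon_{xu}s_u|\quad\text{and}\quad|s_u-\varepsilon_{xu}\varepsilon_{xv}s_v|\qquad(u,v\in\partial x).$$

*Proof.* Put $\chi_u=(1+\varepsilon_{xu}s_u)/2\in\{0,1\}$. We first show that the negative profit is submodular in $\chi$.

Let $M,M'$ be stable sets of $G_x$, and consider a component of the subgraph induced by $M\triangle M'$. Its paths alternate between $M$ and $M'$. Since $x$ is balanced, the difference $\chi_u(M)-\chi_u(M')$ has the same sign for all $u\in\partial x$ in this component. Exchange $M$ and $M'$ on the components where this sign is negative. We obtain two stable sets of the same total weight, whose vectors are the maximum and the minimum of $\chi(M)$ and $\chi(M')$.

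By (F4), an unstable subset occurs only if $\partial x=\{u,v\}$ and $uv$ is an edge of $G_x$. It then has $\chi_u\ne\chi_v$, so penalizing it preserves submodularity.

We now use the representation of Billionnet and Minoux [2]. Write the function as a multilinear polynomial in $\chi$. After complementing all variables if necessary, its cubic coefficient $\kappa$ is at most $0$. The quadratic coefficients are at most $0$ by submodularity. Moreover,

$$\kappa\chi_1\chi_2\chi_3=\min_{\chi_0\in\{0,1\}}\kappa\chi_0(\chi_1+\chi_2+\chi_3-2).$$

Finally, $-\chi_i\chi_j=(|\chi_i-\chi_j|-\chi_i-\chi_j)/2$, and $|\chi_i-\chi_j|$ is unchanged by complementing all variables. Substituting the spins, with $\chi_0=(1+s_x)/2$, gives the stated form. ∎

We construct the graph $J$ as follows.

- Keep the outer nodes of $\Gamma$, and replace each disc $N^+$ by its ring.
- Replace each outer edge from a point $u$ to a cell $x$ by a path $u,u',x',x$. If an end is inner, omit it, and let the new node next to it be the ring node where the edge leaves $N^+$.
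- Give $x'x$ the sign $\varepsilon_{xu}$. Give $uu'$ and $u'x'$ the sign $+1$ and a coupling so large that their ends have equal spins in every optimal solution.
- At an outer point, express the negative profit by a field, up to a constant.
- At an outer cell $x$, join any two neighbours of $x$ by an edge drawn in a corner between them. Its sign is the product of the signs of their edges to $x$. Take the couplings and fields from Lemma 4.4.
- A state of a ring node $t$ is a tuple of states of the nodes in $R(t)$. If $t$ lies on an outer edge $xu$, its spin records whether the state of the adjacent inner end contains $u$. Otherwise its spin is $1$.
- The table of a ring edge $tt'$ is $\infty$ unless the states agree on $R(t)\cap R(t')$. For a pocket it also requires admissibility and contains the negative profit of the pocket. The negative profit of each non-hidden inner node is added to one table in which that node occurs.

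The ring nodes $t$ with $x\in R(t)$ are consecutive. So the tables force a single state for each non-hidden inner node $x$. By Claim 4 and Lemma 4.4, minimizing (3.1) solves the stable set problem in $G-A$.

It remains to check that this is an instance of the ring problem. The graph $J$ is connected because $\Gamma$ is. Its induced drawing has genus at most $h$. It has between one and $k$ rings, each bounding a face, and a ring node has at most $2^{h'(\rho+1)}$ states.

A ring node has at most one edge off its ring. So a face without ring edges has no ring nodes. Such a face may be one of the new triangles at a cell, which is even by construction. Otherwise it corresponds to a face of $\Gamma$ that has only outer edges, and it has the same sign as that face. It is then even by (4.1). Hence Theorem 3.4 applies.

### 4.6. Complexity analysis.

All constants below depend only on $H$.

- Steps 1 and 2 enumerate vertex sets of bounded size, run the algorithm of Theorem 2.3 and compute minimum cuts (see [1]).
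- Step 3 enumerates node sets of bounded size and computes the genus of induced drawings by Euler's formula.
- Step 4 only needs distances up to $\lambda$. These are found by enumerating the closed walks of length at most $2\lambda$ in $\hat\Gamma$. The centres, balls and pockets are then constructed as in the proofs above.
- Step 5 applies Theorem 3.4 at most $2^{|A|}$ times, with bounded parameters and numbers of polynomial size. An optimal stable set is recovered by tracing back the tables.
- Every recursive call concerns an induced subgraph with at most $n/2$ vertices, whose weights are input weights or $-1$. The sets on which we recurse are disjoint, and each is solved for boundedly many boundary conditions. So every vertex takes part in at most $C$ calls, for a constant $C\ge2$.

The recursion has depth at most $\log_2n+1$, and the instances at depth $i$ have at most $C^in$ vertices in total. Hence there are $O(n^{1+\log_2C})$ calls, each taking polynomial time. This proves Theorem 1.1 and Corollary 1.2. ∎

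## 5. Summary.

Unless P = NP, excluding the totally odd subdivisions of a graph $H$ makes the weighted stable set problem polynomial exactly when $H$ is planar and has maximum degree at most three. Among the classes closed under odd minors, the polynomial ones are then exactly those that omit a planar graph.

The result is theoretical: the exponent inherits the constants of the structure theorem, and we have not implemented the algorithm. We do not know whether the exponent can be made independent of $H$, or whether the case $H=K_4$ admits an exchange algorithm as simple as that of [8].
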